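\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ReLU}{\texttt{ReLU}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{L}}
\newcommand{\Emp}{\widehat{\mathcal{L}}}
\newcommand{\Off}{\mathcal{O}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\smax}{\operatorname{smax}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Self-Regularity of Non-Negative Weights at Every Depth:\\ Nearly Optimal Generalization\\ without Norm or Moment Assumptions}
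\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gamarnik, K{\i}z{\i}lda\u{g} and Zadik showed that two-layer networks with non-negative output weights regularize themselves, and asked what happens in deeper networks. We study bias-free ReLU networks with $L$ hidden layers in which the weights leaving the neurons are non-negative and the weights leaving the input are arbitrary. Our question is: \emph{does a low training error alone force such a network to generalize, and from how many samples?} Suppose that the labels are bounded and that the input $X\in\R^d$ has the same law as $-X$. We prove that every network with a small training error on $N$ samples, once its output is clipped to the range of the labels, has generalization gap at most $\sqrt{Ld/N}$ up to logarithmic factors. This guarantee (a) holds at every width and for every training algorithm, (b) assumes no bound on the weights or on the Lipschitz constant, (c) needs no moment, tail or non-degeneracy condition on $X$, and (d) is tight in $L$, $d$ and $N$ up to logarithmic factors, already with one neuron per layer. For networks computing even functions it holds under every input distribution. In the light-tailed setting of the earlier work no clipping is needed, and the case $L=1$ lowers the sample complexity obtained there from about $d^6$ to about $d$. The main tool is a new chaining inequality, which shows that each layer adds a fixed amount to an offset Rademacher complexity, whatever the layers below it compute.
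\end{abstract}

\tableofcontents

\section{Introduction}

Neural networks with many more parameters than training samples often predict well~\cite{zhang17}. Counting parameters cannot explain this, since the VC-dimension grows with the size of the network~\cite{bhlm}. Bounds that avoid a polynomial dependence on the width involve norms of the weights instead~\cite{bartlett98,nts,bft,grs,nn}. One must then either constrain these norms during training or inspect them afterwards.

Gamarnik, K{\i}z{\i}lda\u{g} and Zadik~\cite{gkz} found a setting where neither step is needed. If the output weights of a two-layer network are non-negative, then a small training error forces their $\ell_1$ norm, the \emph{outer norm}, to be small. They called this \emph{self-regularity}. For ReLU networks with light-tailed and non-degenerate inputs, they deduced that every network with a small training error generalizes from about $d^6\ln^3d$ samples. They raised the extension to deeper networks as a main open question~\cite[Section~4]{gkz}. They also explained that it requires some assumption on the internal weights, and asked for one that is reasonable in practice.

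In this paper we show that the sign condition suffices at every depth when it is imposed on all weights that leave a neuron. The resulting networks are the bias-free \emph{input convex neural networks} of Amos, Xu and Kolter~\cite{axk}, an architecture used for instance in control~\cite{csz} and optimal transport~\cite{mtol}. As the depth grows they represent every maximum of finitely many linear functions, so the sample complexity must depend on the depth. We determine this dependence: up to logarithmic factors, $Ld$ samples are sufficient and necessary. The lower bound uses one neuron per layer. Thus \emph{allowing unlimited width and unlimited weights increases the worst-case sample complexity only by logarithmic factors}.

We also remove the quantitative assumptions on the data. It is enough that $X$ and $-X$ have the same law. The input may be discrete, may lie near a union of subspaces, and may have no finite moment. Its distribution does not enter our constants. We are not aware of an earlier generalization bound of this kind even for $L=1$.

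There are two difficulties. First, the usual layer-by-layer argument adds Rademacher complexities, which leads to a sample complexity quadratic in $L$. Second, without tail assumptions, a neuron of average size one can take values of order $d$ on inputs that cannot be discarded, so bounds based on the range of a neuron lose powers of $d$. Theorem~\ref{thm:chain} resolves both. It bounds the growth of an \emph{offset} Rademacher complexity under a coordinatewise maximum, and it requires only that the metric entropy of single neurons at scale $t$ be of order $d/t$. We show that every distribution has this property, up to a logarithm, after a suitable truncation.

Several ingredients come from earlier work. Valerdi~\cite{valerdi} and Bakaev et al.~\cite{bakaev} describe input convex networks through sums and maxima with linear functions, in order to prove lower bounds for exact representation. Lemma~\ref{lem:normal} is a normalized form of this description, combined with the averaging argument of~\cite{gkz}. Offset complexities appear in~\cite{lrs}, and with a linear offset in~\cite{zh}. The nested soft maximum in our proof resembles the chained exponential weights of~\cite{cl}. Our truncation is a variant of the Lewis position~\cite{lewis}, obtained in the manner of Maronna's scatter estimators~\cite{maronna} and Forster's transform~\cite{forster}. Entropy bounds of order $d/t$ in the Lewis position go back to Bourgain, Lindenstrauss and Milman~\cite{blm}. That position also underlies the sampling theorems for a single absolute value or ReLU unit in~\cite{tal,cp,mmr}.

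\subsection*{Preliminaries}

\paragraph{Notation.} We write $[N]=\{1,\dots,N\}$ and $\ReLU(t)=\max\{t,0\}$. The symbol $\vee$ denotes the pointwise maximum, and $H\vee G=\{h\vee g:h\in H,g\in G\}$. For an i.i.d.\ sample of size $N$, $P_N$ denotes the sample average and $P$ the expectation over a fresh sample. We always assume $N\ge3$. The variables $\sigma_1,\sigma_2,\dots$ are independent uniform signs, independent of everything else. The letters $c,C$ denote positive absolute constants that may change from line to line.

\paragraph{Setup.} A \emph{non-negative network} of depth $L$ has any finite number $\overline m$ of neurons. Neuron $j$ belongs to a layer $\ell(j)\in[L]$, and the network computes
\begin{equation}\label{eq:net}
z_j(x)=\ReLU\Bigl(w_j^Tx+\sum_{k:\,\ell(k)<\ell(j)}A_{jk}z_k(x)\Bigr),\qquad
f(x)=w_0^Tx+\sum_{1\le j\le\overline m}a_jz_j(x).
\end{equation}
Here $A_{jk}\ge0$ and $a_j\ge0$, while the vectors $w_j\in\R^d$ are arbitrary. We set $A_{jk}=0$ when $\ell(k)\ge\ell(j)$, and denote the set of these networks by $\F_L$. The ReLU model of~\cite{gkz} is the case $L=1$, $w_0=0$. The connections from the input to the later layers are what make depth meaningful: without them, every ReLU after the first layer acts as the identity.

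Each $f\in\F_L$ satisfies $f(tx)=tf(x)$ for $t\ge0$. The class $\F_L$ is closed under multiplication by positive constants and under linear substitutions of the input. Iterating the identity $g\vee v^Tx=v^Tx+\ReLU(g-v^Tx)$ shows that
\begin{equation}\label{eq:max}
\max_{0\le s\le L}v_s^Tx\quad\text{is computed in $\F_L$ with one neuron per layer.}
\end{equation}

The data $(X_i,Y_i)$, $i\in[N]$, are i.i.d.\ copies of $(X,Y)\in\R^d\times\R$. The training error and the generalization error of a predictor $f$ are
\[
\Emp(f)=\frac1N\sum_{1\le i\le N}\bigl(Y_i-f(X_i)\bigr)^2,\qquad \Risk(f)=\E\bigl[(Y-f(X))^2\bigr].
\]
Our object of study is the random set $\mathcal G_L(\delta)=\{f\in\F_L:\Emp(f)\le\delta^2\}$.

\paragraph{Distributional assumption.} Throughout, $|Y|\le M$ almost surely. Nothing is assumed about the relation between $X$ and $Y$. We call $X$ \emph{symmetric} if $X$ and $-X$ have the same law. We call $X$ \emph{$(\kappa,\mu)$-light-tailed}, for $\kappa,\mu>0$, if
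\[
\E\exp\bigl(|w^TX|/\kappa\bigr)\le2\quad\text{and}\quad\E\,\ReLU(w^TX)\ge\mu\qquad\text{whenever }\|w\|_2=1.
\]
The hypotheses for ReLU networks in~\cite[Theorem~2.3]{gkz} imply the latter condition. Constants that depend only on $\kappa$ and $\mu$ are written $c',C'$.

\paragraph{Covering numbers and empirical processes.} For $H\subset\R^N$, let $\mathcal N_\infty(H,t)$ be the least number of $\ell_\infty$ balls of radius $t$ that cover $H$. We use three standard facts; see~\cite[Chapters~4 and~6]{lt} and~\cite[Chapters~11 and~12]{conc}. We apply them to separable classes, so measurability causes no difficulty.
\begin{itemize}
\item \emph{Symmetrization.} For an i.i.d.\ sample $(\zeta_i)$, both $\E\sup_g(P_N-P)g$ and $\E\sup_g(P-P_N)g$ are at most $\frac2N\E\sup_g\sum_i\sigma_ig(\zeta_i)$. The same holds with absolute values on both sides.
\item \emph{Contraction.} If the functions $\varphi_i$ are $1$-Lipschitz and vanish at $0$, then $\E\sup_{t\in T}\sum_i\sigma_i\varphi_i(t_i)\le\E\sup_{t\in T}\sum_i\sigma_it_i$ for bounded $T\subset\R^N$. With absolute values, the right side is multiplied by $2$.
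\item \emph{Talagrand's inequality.} If $|g|\le b$ and $Pg^2\le s^2$ for every $g$ in the class, then with probability at least $1-e^{-t}$,
\[
\sup_g|(P_N-P)g|\le2\,\E\sup_g|(P_N-P)g|+C\bigl(s\sqrt{t/N}+bt/N\bigr).
\]
\end{itemize}

\paragraph{Paper organization.} Section~\ref{sec:outer} defines and bounds the outer norm of a deep network. Section~\ref{sec:gen} contains the generalization guarantees, the chaining inequality and the lower bounds. Section~\ref{sec:concl} discusses the hypotheses and open problems. All proofs are in Section~\ref{sec:proofs}.

\section{Outer Norm Bounds}\label{sec:outer}

\subsection{The Outer Norm of a Deep Network}

The individual weights in~\eqref{eq:net} cannot be bounded in terms of the training error. For example, a later layer can cancel the large neuron $\ReLU(tx_1)$ through its input connection, since $\ReLU(tx_1)-tx_1=\ReLU(-tx_1)$, and any neuron can be rescaled at the expense of its outgoing weights. We therefore look for a quantity that accounts for these effects. Replacing every ReLU by the identity turns neuron $j$ and the output into linear functions, with coefficient vectors
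\[
u_j=w_j+\sum_kA_{jk}u_k,\qquad u_0=w_0+\sum_ja_ju_j.
\]

\begin{definition}
Let $\|\cdot\|$ be a seminorm on $\R^d$. Define, layer by layer,
\[
\rho_j=\max\Bigl\{\|u_j\|,\ \sum_kA_{jk}\rho_k\Bigr\},\qquad\rho=\sum_ja_j\rho_j.
\]
The \emph{outer norm} of the network is $\Out(f)=\|u_0\|+\rho$.
\end{definition}

For $L=1$, $w_0=0$ and $\|w_j\|=1$, we have $\rho=\|a\|_1$ and $\|a\|_1\le\Out(f)\le2\|a\|_1$. So this extends the outer norm of~\cite{gkz}. To see what it controls, let $\mathcal H=\{x\mapsto\ReLU(v^Tx):\|v\|\le1\}$ and define
\begin{equation}\label{eq:S}
\mathcal S_0=\{0\},\qquad\mathcal S_\ell=\conv(\mathcal H\vee\mathcal S_{\ell-1}).
\end{equation}
This is the recursion for the value of an optimal stopping problem with horizon $\ell$ and rewards in $\mathcal H$. The width of the network corresponds to the number of possible outcomes of each random step.

\begin{lemma}\label{lem:normal}
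Let $f\in\F_L$ and $e(x)=f(x)-u_0^Tx$.
\begin{itemize}
\item[(a)] We have $e\ge0$. If $\|\cdot\|$ is a norm, then $e\in\rho\,\mathcal S_L$.
\item[(b)] Let $Q$ be a finite measure on $\R^d$ with a finite first moment. Suppose that for some $p>0$, $b\ge0$ and all $w$,
\[
\int\ReLU(w^Tx)\,dQ\ge p\|w\|,\qquad\Bigl|\int w^Tx\,dQ\Bigr|\le b\|w\|.
\]
Then $p\|u_0\|\le\int|f|\,dQ$ and $p\rho\le\int e\,dQ\le(1+b/p)\int|f|\,dQ$. Consequently,
\[
\Out(f)\le\frac{2p+b}{p^2}\int|f|\,dQ.
\]
\end{itemize}
\end{lemma}

The proof is in Section~\ref{sec:pf-normal}. The hypothesis of part (b) concerns single neurons, while its conclusion holds at every depth with the same constant.

\subsection{Self-Regularity at Every Depth}

\begin{theorem}\label{thm:outer}
\leavevmode
\begin{itemize}
\item[(a)] {\bf (Symmetric Inputs)} Let $X$ be symmetric and $N\ge Cd\ln^3N$. There is a bounded Borel set $\Omega$, depending only on $N$ and the law of $X$, with $\Prob(X\notin\Omega)\le Cd\ln^3N/N$ and the following property. Measure weights in the seminorm $\|w\|=\E\bigl[|w^TX|\ind\{X\in\Omega\}\bigr]$. With probability at least $1-N^{-10}$,
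\[
\Out(f)\le16(\delta+M)\qquad\text{for all $L\ge1$, $\delta\ge0$ and $f\in\mathcal G_L(\delta)$.}
\]
\item[(b)] {\bf (Light-Tailed Inputs)} Let $X$ be $(\kappa,\mu)$-light-tailed and $N\ge C'd$. Measure weights in the Euclidean norm. With probability at least $1-N^{-10}$,
\[
\Out(f)\le C'(\delta+M)\qquad\text{for all $L\ge1$, $\delta\ge0$ and $f\in\mathcal G_L(\delta)$.}
\]
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:pf-outer}.

Neither the bound nor the number of samples depends on the depth or the width. In part (a) the seminorm has to depend on the distribution, because the hypothesis is invariant under linear maps of the input. The set $\Omega$ is needed because $X$ may have no first moment.

\section{Generalization Guarantees}\label{sec:gen}

\subsection{The Learning Setting}

If $X$ has heavy tails, then even one neuron with a tiny weight can have infinite generalization error. We therefore clip the predictions to the range of the labels:
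\[
\bar f(x)=\max\bigl\{-M,\min\{f(x),M\}\bigr\}.
\]
Clipping is applied after training; the set $\mathcal G_L(\delta)$ is still defined by the error of $f$ itself. Since $|Y|\le M$, we always have $\Emp(\bar f)\le\Emp(f)$.

\subsection{The Generalization Guarantees}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $L\ge1$ and $\delta,B\ge0$, and set
\[
\Delta=\sqrt{\frac{Ld\,\ln^5N}{N}}.
\]
\begin{itemize}
\item[(a)] {\bf (Symmetric Inputs)} If $X$ is symmetric, then with probability at least $1-N^{-10}$,
\[
\sup_{f\in\mathcal G_L(\delta)}\bigl|\Risk(\bar f)-\Emp(\bar f)\bigr|\le CM(M+\delta)\Delta.
\]
In particular, $\Risk(\bar f)\le\delta^2+CM(M+\delta)\Delta$ for every $f\in\mathcal G_L(\delta)$.
\item[(b)] {\bf (Arbitrary Inputs)} For every distribution of $X$, with probability at least $1-N^{-10}$,
\begin{equation}\label{eq:gap}
\bigl|\Risk(\bar f)-\Emp(\bar f)\bigr|\le CM(M+B)\Delta
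\end{equation}
for all $f\in\F_L$ such that $P_Nf(X)^2\le B^2$ and $P_Nf(-X)^2\le B^2$. In particular, the conclusion of (a) holds for the even functions in $\mathcal G_L(\delta)$ with no assumption on $X$.
\item[(c)] {\bf (Light-Tailed Inputs)} If $X$ is $(\kappa,\mu)$-light-tailed and $N\ge C'Ld$, then with probability at least $1-2N^{-10}$, every $f\in\mathcal G_L(\delta)$ satisfies, without clipping,
\[
\Risk(f)\le\Emp(f)+C'(M+\delta)^2\Delta\ln^2N.
\]
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:pf-main}.

The constants in (a) and (b) are absolute. Part (b) gives a certificate that is valid for any input distribution: it suffices to evaluate the trained network at the reflected training inputs, for which no labels are needed. Part (c) does not require symmetry, and it covers the ReLU setting of~\cite[Theorem~3.1(b)]{gkz}.

Theorem~\ref{thm:main} does not follow by inserting Theorem~\ref{thm:outer} into a standard norm-based bound. If $X$ is uniform on the $2d$ signed coordinate vectors, a neuron with $\E|w^TX|=1$ can take the value $d$. Moreover, the Rademacher complexity of $H\vee G$ is usually bounded by the sum of the complexities of $H$ and $G$, which gives a factor $L$ in place of $\sqrt L$. We work instead with the offset complexity
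\[
\Off_\eta(G)=\E\sup_{g\in G}\sum_{1\le i\le N}(\sigma_i-\eta)g_i,\qquad G\subset\R_{\ge0}^N.
\]

\begin{theorem}\label{thm:chain}
Let $0<D\le\Lambda$, and let $H\subset[0,D]^N$ be a non-empty set with $\ln\mathcal N_\infty(H,t)\le\Lambda/t$ for all $0<t\le D$. Then for every non-empty bounded $G\subset\R_{\ge0}^N$ and every $0<\eta<1$,
\[
\Off_\eta\bigl(\conv(H\vee G)\bigr)\le\Off_\eta(G)+\frac{6\lceil\log_2N\rceil^2\Lambda}{\eta}.
\]
\end{theorem}

The proof is in Section~\ref{sec:pf-chain}.

The coefficient of $\Off_\eta(G)$ is exactly one, and the same $\eta$ appears on both sides. The inequality can therefore be iterated through all the layers. The additive term is paid $L$ times, while the offset is removed only once. Optimizing $\eta$ then gives the factor $\sqrt L$.

The same argument gives a sparsification theorem.

\begin{coro}\label{cor:sparse}
Let $x_1,\dots,x_n\in\R^d$, $L\ge1$ and $0<\epsilon\le1/4$. There are weights $s_i\ge0$, at most $CLd\,\epsilon^{-2}\ln^3(Ld/\epsilon)$ of which are non-zero, such that for all $f\in\F_L$,
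\[
\Bigl|\sum_is_i|f(x_i)|-\sum_i|f(x_i)|\Bigr|\le\epsilon\sum_i\bigl(|f(x_i)|+|f(-x_i)|\bigr).
\]
\end{coro}

The proof is in Section~\ref{sec:pf-sparse}. For linear $f$ this is, up to logarithmic factors, the theorem on embedding subspaces of $L_1$ from~\cite{blm,tal}. The corollary extends it from a $d$-dimensional space of functions to deep networks of unlimited width.

\subsection{Sample Complexity Analysis}

Treat $M$ and $\delta$ as constants. By Theorem~\ref{thm:main}(a), the generalization gap is at most $\epsilon$ as soon as $N/\ln^5N$ exceeds a constant multiple of $Ld/\epsilon^2$. In part (c) the logarithmic factor becomes $\ln^9N$. For $L=1$ and fixed $\epsilon$, this replaces the requirement $N=\Omega(d^6\ln^3d)$ of~\cite{gkz} by $N=\Omega(d\ln^9d)$. The next theorem shows that the powers of $L$, $d$ and $N$ in Theorem~\ref{thm:main}(a) cannot be improved.

\begin{theorem}\label{thm:lower}
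Let $X$ be a standard Gaussian vector in $\R^d$, and let $Y$ be independent of $X$.
\begin{itemize}
\item[(a)] Let $Y$ be uniform on $\{-1,1\}$ and $M=1$. If $L+1\le2^{d/2}$ and $N\ge CLd$, then
\[
\E\sup_{f\in\mathcal G_L(2)}\bigl|\Risk(\bar f)-\Emp(\bar f)\bigr|\ge\frac{c}{\ln^3N}\sqrt{\frac{Ld}{N}}.
\]
\item[(b)] Let $Y$ be uniform on $\{1,2\}$. If $\lceil N/L\rceil\le cd/\ln N$, then with probability at least $1-N^{-10}$ some $f\in\F_L$ has $\Emp(f)=0$, although every predictor has generalization error at least $1/4$.
\end{itemize}
Both statements remain true for networks with at most one neuron per layer.
\end{theorem}

The proof is in Section~\ref{sec:pf-lower}. Together with Theorem~\ref{thm:outer}, it shows that two thresholds separate in deep networks. About $d$ samples control the outer norm, whereas about $Ld$ samples are needed to control the generalization gap.

\section{Conclusion and Future Directions}\label{sec:concl}

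Non-negative ReLU networks are self-regular at every depth. Under any symmetric input distribution, all networks with a small training error generalize, after clipping, from about $Ld$ samples, and this number is optimal in the worst case up to logarithmic factors.

None of the three structural hypotheses can simply be dropped. Let $G_1,\dots,G_N$ be standard Gaussian vectors in $\R^d$ with $N\le e^{cd}$, and give them independent labels uniform on $\{1,2\}$. By standard concentration bounds, with probability at least $1-Ce^{-cd}$,
\[
\|G_i\|_2^2\ge3d/4,\qquad d/2\le\|G_i\|_1\le d,\qquad G_i^TG_j\le d/4\quad\text{for all }i\ne j.
\]
On this event, each of the functions
\[
\ReLU\bigl(G_i^Tx-d/2\bigr)\qquad\text{and}\qquad\ReLU\bigl(G_i^Tx-\|x\|_1/2\bigr)
\]
is positive at $G_i$ and zero at the other sample points. A non-negative combination of either family therefore fits all the labels, which are pure noise. The first family shows that biases cannot be allowed, even for $L=1$. Viewed as a bias-free network on the input $(G,1)$, it also shows that the symmetry assumption cannot be removed from Theorem~\ref{thm:main}(a). The second family is bias-free, has non-negative output weights, and uses negative weights between two hidden layers. So the sign condition is needed inside the network as well.

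Several questions remain. We have not optimized the logarithmic factors, and we do not know which of them are necessary. For networks that interpolate the data, one may hope for a generalization error of order $Ld/N$. Finally, it would be useful to find conditions on the biases that exclude the first example above and preserve the rate $\sqrt{Ld/N}$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:normal}}\label{sec:pf-normal}

\begin{proof}
Let $e_j(x)=z_j(x)-u_j^Tx$, so that $e=\sum_ja_je_j$. The argument of the ReLU in~\eqref{eq:net} equals $u_j^Tx+\sum_kA_{jk}e_k(x)$. Hence $e_j(x)=\max\{-u_j^Tx,\sum_kA_{jk}e_k(x)\}$. By induction on the layer, $e_j\ge0$, and therefore
\begin{equation}\label{eq:rec}
e_j(x)=\ReLU(-u_j^Tx)\vee\sum_kA_{jk}e_k(x).
\end{equation}

For (a), note that the sets $\mathcal S_\ell$ are convex, increase with $\ell$ and contain $0$. Suppose that $e_k\in\rho_k\mathcal S_{\ell(k)}$ whenever $\ell(k)<\ell(j)$. Since $\rho_j\ge\sum_kA_{jk}\rho_k$, the second term in~\eqref{eq:rec} lies in $\rho_j\mathcal S_{\ell(j)-1}$. Since $\rho_j\ge\|u_j\|$, the first term lies in $\rho_j\mathcal H$. Thus $e_j\in\rho_j\mathcal S_{\ell(j)}$. Summing with the weights $a_j$ gives $e\in\rho\,\mathcal S_L$.

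For (b), equation~\eqref{eq:rec} gives
\[
\int e_j\,dQ\ge\max\Bigl\{p\|u_j\|,\ \sum_kA_{jk}\int e_k\,dQ\Bigr\}.
\]
By induction $\int e_j\,dQ\ge p\rho_j$, so $\int e\,dQ\ge p\rho$. Next, $f(x)\ge u_0^Tx$ implies $|f(x)|\ge\ReLU(u_0^Tx)$, so $\int|f|\,dQ\ge p\|u_0\|$. Finally,
\[
\int e\,dQ\le\int|f|\,dQ+b\|u_0\|\le(1+b/p)\int|f|\,dQ.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}\label{sec:pf-chain}

We replace the maximum over $H$ by a soft maximum with one temperature for each scale. We then show that, after this replacement, taking the coordinatewise maximum with $h$ can only decrease the expectation.

\begin{proof}
Write $\xi_i=\sigma_i-\eta$. Taking a convex hull does not change $\Off_\eta$. Since $\xi$ takes finitely many values, it suffices to treat finite $G$.

\paragraph{Step 1: a tree of partitions.} Let $J=\lceil\log_2N\rceil$ and $r_j=D2^{1-j}$. We construct nested partitions $\mathcal P_0,\dots,\mathcal P_J$ of $H$ such that the cells of $\mathcal P_j$ have $\ell_\infty$ diameter at most $r_{j+1}$. Take $\mathcal P_0=\{H\}$. To obtain $\mathcal P_j$, refine $\mathcal P_{j-1}$ by a partition of $H$ that comes from a minimal cover by balls of radius $r_j/4$. Each cell of $\mathcal P_{j-1}$ then has at most $\exp(4\Lambda/r_j)$ children.

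Keep one point from each cell of $\mathcal P_J$. This changes $\Off_\eta(H\vee G)$ by at most $2N\cdot D2^{-J}\le2D$. From now on $H$ denotes this finite set, whose points are the leaves of the tree.

\paragraph{Step 2: the soft maximum.} Put $\beta_j=\eta/(Jr_j)$ for $j\in[J]$, and $\beta_0=0$. The sequence $\beta_j$ is increasing, and $\sum_j\beta_jr_j=\eta$. Extend a function $F:H\to\R$ from the leaves to all nodes of the tree by
\[
F(E)=\frac1{\beta_j}\ln\sum_{E'\text{ child of }E}\exp\bigl(\beta_jF(E')\bigr),\qquad E\in\mathcal P_{j-1},
\]
and let $\smax F$ be the value at the root. Each $F(E)$ is a smooth, non-decreasing function of the leaf values below $E$. Adding a constant to these values adds the same constant to $F(E)$. Also,
\begin{equation}\label{eq:smax}
\max F\le\smax F\le\max F+\sum_{j=1}^J\frac{4\Lambda}{r_j\beta_j}=\max F+\frac{4J^2\Lambda}{\eta}.
\end{equation}
If $E_0,E_1,\dots,E_J$ is the path from the root to a leaf $h$, the chain rule gives
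\begin{equation}\label{eq:pi}
\frac{\partial\smax F}{\partial F(h)}=\exp\Bigl(\sum_{j=1}^J\beta_j\bigl(F(E_j)-F(E_{j-1})\bigr)\Bigr).
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
\E\smax\Bigl(h\mapsto\max_{g\in G}\xi^T(h\vee g)\Bigr)\le\E\smax\Bigl(h\mapsto\max_{g\in G}\xi^Tg\Bigr).
\end{equation}
By~\eqref{eq:smax}, the left side is at least $\Off_\eta(H\vee G)$, and the right side is at most $\Off_\eta(G)+4J^2\Lambda/\eta$. As $2D\le2J^2\Lambda/\eta$, the claim implies the theorem.

\paragraph{Step 3: one coordinate at a time.} We prove~\eqref{eq:claim} by replacing $h_i\vee g_i$ with $g_i$ for $i=1,\dots,N$ in turn. Fix $i$ and condition on the other signs. Let $b(h,g)$ be the current contribution of the other coordinates. For $u\in[0,D]$, define
\[
t_u(h,g)=g_i\vee\min\{h_i,u\},\qquad F_u^\pm(h)=\max_{g\in G}\bigl[b(h,g)+(\pm1-\eta)\,t_u(h,g)\bigr].
\]
Since $t_0=g_i$ and $t_D=h_i\vee g_i$, it suffices to show that the continuous function
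\[
\Phi(u)=\smax F_u^++\smax F_u^-
\]
is non-increasing.

Each $F_u^\pm(h)$ is piecewise linear in $u$. Exclude the finitely many $u$ that are breakpoints of these functions or equal some $g_i$ or $h_i$. At any other $u$, the derivative of $F_u^\pm(h)$ can be computed at any maximizer $g$. It equals $(\pm1-\eta)I^\pm(h)$, where $I^\pm(h)=1$ if that maximizer satisfies $g_i<u<h_i$, and $I^\pm(h)=0$ otherwise. Let $\pi^\pm(h)$ be the derivative~\eqref{eq:pi} evaluated at $F_u^\pm$. Then
\begin{equation}\label{eq:deriv}
\Phi'(u)=\sum_{h\in H}\Bigl[(1-\eta)\pi^+(h)I^+(h)-(1+\eta)\pi^-(h)I^-(h)\Bigr].
\end{equation}
We show that every summand is non-positive. This is clear if $I^+(h)=0$, so fix $h$ with $I^+(h)=1$.

First, $I^-(h)=1$. Indeed, $h_i>u$ gives $t_u(h,g)=g_i\vee u\ge u$ for all $g$, and a maximizer $g^+$ for $F_u^+(h)$ has $t_u(h,g^+)=u$. When the coefficient of $t_u$ decreases from $1-\eta$ to $-1-\eta$, the point $g^+$ remains a maximizer. This also shows that
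\[
F_u^+(h)-F_u^-(h)=2u.
\]

Second, we compare $\pi^+(h)$ with $\pi^-(h)$. For any leaf $h'$, inserting a maximizer for $F_u^-(h')$ into the definition of $F_u^+(h')$ gives
\[
F_u^+(h')-F_u^-(h')\ge2\min\{h_i',u\}.
\]
Let $E_0,\dots,E_J$ be the path to $h$. If $h'\in E_{j-1}$, then $h_i'\ge h_i-r_j>u-r_j$. So $F_u^+\ge F_u^-+2(u-r_j)$ on all leaves below $E_{j-1}$, and hence at $E_{j-1}$ itself. The numbers $q_j=2u-F_u^+(E_j)+F_u^-(E_j)$ therefore satisfy $q_{j-1}\le2r_j$ and $q_J=0$. By~\eqref{eq:pi} and summation by parts,
\[
\ln\frac{\pi^+(h)}{\pi^-(h)}=\sum_{j=1}^J\beta_j(q_{j-1}-q_j)=\sum_{j=1}^J(\beta_j-\beta_{j-1})q_{j-1}\le2\sum_{j=1}^J\beta_jr_j=2\eta.
\]
Since $(1-\eta)e^{2\eta}\le1+\eta$, the summand in~\eqref{eq:deriv} is non-positive. This proves~\eqref{eq:claim}.
\end{proof}

\subsection{A Uniform Convergence Result}

This section proves the proposition on which Theorems~\ref{thm:outer}(a) and~\ref{thm:main} rest.

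\begin{definition}
Let $\alpha>0$. A random vector $Z$ is \emph{$\alpha$-regular} if it takes values in a subspace $V\subset\R^d$ on which there is an invertible linear map $T:V\to V$ with
\[
\|TZ\|_2\le1\quad\text{and}\quad\E\,\frac{(TZ)(TZ)^T}{\|TZ\|_2}=\alpha I_V.
\]
The fraction is read as $0$ when $Z=0$.
\end{definition}

Taking traces gives $\E\|TZ\|_2=\alpha\dim V$, so $\dim V\le1/\alpha$. Every random vector becomes regular after a small part of its mass is moved towards the origin.

\begin{lemma}\label{lem:trunc}
Let $X$ be any random vector in $\R^d$ and let $0<\alpha\le1/d$. There is an even Borel function $\omega:\R^d\to[0,1]$ such that $x\mapsto\omega(x)x$ is bounded, $Z=\omega(X)X$ is $\alpha$-regular, and $\Prob(Z\ne X)\le\alpha d$.
\end{lemma}

\begin{proof}
Among the subspaces $V$ with $\Prob(X\notin V)\le\alpha(d-\dim V)$, which include $\R^d$, choose one of the least dimension $m$. If $m=0$, take $\omega=0$. Otherwise, minimality gives
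\begin{equation}\label{eq:sub}
\Prob(X\in V\setminus V')>\alpha(m-\dim V')\quad\text{for every proper subspace }V'\subset V.
\end{equation}
Let $W=X\ind\{X\in V\}$. Let $\psi(r)=r$ for $0\le r\le1$, and $\psi(r)=1+\ln r$ for $r\ge1$. Then $r\psi'(r)=\min\{r,1\}$, so $|\psi(r)-\psi(r')|\le|\ln(r/r')|$ for $r,r'>0$. Thus
\[
\Psi(T)=\E\bigl[\psi(\|TW\|_2)-\psi(\|W\|_2)\bigr]-\alpha\ln|\det T|
\]
is finite and continuous on the invertible maps of $V$. It depends only on $T^TT$.

We show that $\Psi$ attains its minimum. Take a minimizing sequence of positive definite maps $T_n$, with eigenvalues $\lambda_{n,1}\ge\dots\ge\lambda_{n,m}$. It is enough to show that $s_n=\max_j|\ln\lambda_{n,j}|$ is bounded. If it is not, pass to a subsequence along which $s_n\to\infty$, the eigenvectors converge to an orthonormal basis $v_1,\dots,v_m$, and $\ln\lambda_{n,j}/s_n\to\gamma_j$. Then $\gamma_1\ge\dots\ge\gamma_m$ and $\max_j|\gamma_j|=1$. Write $\gamma_j^+=\max\{\gamma_j,0\}$ and $\gamma_{m+1}^+=0$.

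For $x\in V$, let $j(x)$ be the first index with $v_j^Tx\ne0$, and let $j(0)=m+1$. The ratio $(\psi(\|T_nx\|_2)-\psi(\|x\|_2))/s_n$ lies in $[-1,1]$. Since $\psi(r)\ge\max\{\ln r,0\}$, its lower limit is at least $\gamma_{j(x)}^+$. By Fatou's lemma,
\[
\liminf_n\frac{\Psi(T_n)}{s_n}\ge\sum_{k=1}^m(\gamma_k^+-\gamma_{k+1}^+)\,\Prob\bigl(j(W)\le k\bigr)-\alpha\sum_{j=1}^m\gamma_j.
\]
By~\eqref{eq:sub}, $\Prob(j(W)\le k)>\alpha k$. If $\gamma_1>0$, the first sum is therefore strictly larger than $\alpha\sum_j\gamma_j^+$. If $\gamma_1\le0$, the first sum vanishes and $\sum_j\gamma_j\le-1$. In both cases the right side is positive. Hence $\Psi(T_n)\to\infty$, a contradiction.

Let $T$ be a minimizer, and let $\theta=TW/\|TW\|_2$, with $\theta=0$ if $W=0$. For any linear map $A$ of $V$, the derivative of $\Psi((I+tA)T)$ vanishes at $t=0$. We may differentiate under the expectation because $r\psi'(r)\le1$. This gives
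\[
\E\bigl[\min\{\|TW\|_2,1\}\,\theta\theta^T\bigr]=\alpha I_V.
\]
Set $\omega(x)=1/\max\{1,\|Tx\|_2\}$ on $V$, and $\omega=0$ outside $V$. Then $TZ=\min\{\|TW\|_2,1\}\theta$, so $Z$ is $\alpha$-regular. Finally,
\[
\Prob(Z\ne X)\le\Prob(X\notin V)+\Prob(\|TZ\|_2=1)\le\alpha(d-m)+\alpha m.\qedhere
\]
\end{proof}

The next lemma is an entropy bound of the type proved in~\cite{blm}. We give a short proof that combines Maurey's sampling argument~\cite{pisier} with a mistake-bound argument as in~\cite{tzhang}.

\begin{lemma}\label{lem:cover}
Let $Z$ be $\alpha$-regular with $V=\R^m$, $m\ge1$, and $T=I$. Then $\|v\|=\E|v^TZ|$ is a norm. Let $D=3/\alpha$, let $z_1,\dots,z_N$ lie in the Euclidean unit ball, and let
\[
H=\bigl\{(\ReLU(v^Tz_i))_{i\le N}:\|v\|\le1\bigr\}.
\]
Then $H\subset[0,D]^N$, and for $0<t\le D$,
\[
\ln\mathcal N_\infty(H,t)\le\frac{2D}{t}\ln\bigl(72m^2(2N+1)\bigr).
\]
\end{lemma}

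\begin{proof}
Since $|v^TZ|\,\|v\|_2\ge(v^TZ)^2/\|Z\|_2$, we have $\|v\|\ge\alpha\|v\|_2$. Let $\theta$ have the law of $Z/\|Z\|_2$ under the probability measure with density $\|Z\|_2/(\alpha m)$. Then
\[
\E\,\theta\theta^T=I/m,\qquad\E|v^T\theta|=\|v\|/(\alpha m)\ge\|v\|_2/m.
\]
Take $n=36m^2$ independent copies $\theta_j$, and let $\Sigma=\frac1n\sum_j\theta_j\theta_j^T$. A variance computation gives $\E\|\Sigma-I/m\|_F\le n^{-1/2}$. Symmetrization and contraction give
\[
\E\sup_{\|v\|_2\le1}\Bigl(\frac1n\sum_j|v^T\theta_j|-\E|v^T\theta|\Bigr)\le2n^{-1/2}.
\]
Both random quantities are non-negative, so for some realization both are at most $3n^{-1/2}=1/(2m)$. Fix this realization. Then $\Sigma\succeq I/(2m)$, and $\frac1n\sum_j|v^T\theta_j|\le3\|v\|/(2\alpha m)$ for all $v$. The vectors $y_j=\Sigma^{-1}\theta_j/(2m)$ have Euclidean norm at most $1$, and
\[
v=\frac{2m}{n}\sum_j(v^T\theta_j)\,y_j.
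\]
Hence $\{v:\|v\|\le1\}\subset D\conv\{\pm y_j\}$. In particular, $H\subset[0,D]^N$.

Let $s=t/D$, $k=\lceil1/s\rceil\le2/s$, and $v\in\conv\{\pm y_j\}$. Sampling $k$ times from a convex combination that represents $v$ shows that some average $v'$ of $k$ of the vectors $\pm y_j$ has $\|v-v'\|_2^2\le1/k\le s$. As long as $|(v-v')^Tz_i|>s$ for some $i$, add $\pm sz_i$ to $v'$, with the sign of $(v-v')^Tz_i$. Each such step lowers $\|v-v'\|_2^2$ by at least $s^2$, so there are at most $k$ steps. The final vector $v'$ has $\max_i|(v-v')^Tz_i|\le s$, and it takes at most $(2n)^k(2N+1)^k$ values as $v$ varies. Multiplying by $D$ and using that ReLU is $1$-Lipschitz gives the required cover.
\end{proof}

For a bounded random vector $Z$ and a network $f$, define
\[
\|f\|_Z=\E|f(Z)|+\E|f(-Z)|.
\]

\begin{proposition}\label{prop:main}
There is an absolute constant $C_0\ge2$ with the following property. Let $(Z_i,\zeta_i)$, $i\in[N]$, be i.i.d.\ copies of a pair $(Z,\zeta)$, where $Z$ is $\alpha$-regular. Suppose that
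\[
\epsilon:=C_0\sqrt{\frac{L\ln^3N}{\alpha N}}\le\frac14.
\]
Let $R>0$, and let $\varphi(t,\zeta)$ be measurable and $1$-Lipschitz in $t$, with $\varphi(0,\zeta)=0$. Then with probability at least $1-N^{-12}$,
\[
\sup_{f\in\F_L:\ \|f\|_Z\le R}\bigl|(P_N-P)\,\varphi(f(Z),\zeta)\bigr|\le\epsilon R.
\]
If $\varphi$ is positively homogeneous in $t$, then on this event $|(P_N-P)\varphi(f(Z),\zeta)|\le\epsilon\|f\|_Z$ for all $f\in\F_L$.
\end{proposition}

\begin{proof}
The last statement follows by scaling $f$. Replacing $\varphi$ with $\varphi(Rt,\zeta)/R$, we may take $R=1$. The case $V=\{0\}$ is trivial. Otherwise, after a linear substitution, we may assume that $V=\R^m$ and $T=I$. Note that $m\le1/\alpha\le N$.

Define $\mathcal S_L$ by~\eqref{eq:S} with the norm $\|v\|=\E|v^TZ|$, and let
\[
\mathcal K=\{g\in\mathcal S_L:\E g(Z)\le1\},\qquad\mathfrak R=\frac1N\,\E\sup_{g\in\mathcal K}\sum_i\sigma_ig(Z_i).
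\]
On the unit ball, the functions in $\mathcal S_L$ take values in $[0,D]$, where $D=3/\alpha$. Condition on the $Z_i$. By Lemma~\ref{lem:cover}, Theorem~\ref{thm:chain} applies with $\Lambda=C\ln N/\alpha$. Applying it $L$ times, starting from $\mathcal S_0=\{0\}$, gives for all $0<\eta<1$
\[
\E\sup_{g\in\mathcal S_L}\sum_i(\sigma_i-\eta)g(Z_i)\le\frac\Gamma\eta,\qquad\Gamma=\frac{CL\ln^3N}{\alpha}.
\]
By symmetrization, $\E\sup_{g\in\mathcal K}P_Ng\le1+2\mathfrak R$. Therefore
\[
\mathfrak R\le\frac{\Gamma}{\eta N}+\eta(1+2\mathfrak R).
\]
Choose $\eta=\sqrt{\Gamma/N}$, which is at most $1/4$ if $C_0$ is large enough. We obtain $\mathfrak R\le4\sqrt{\Gamma/N}$.

Now let $f\in\F_L$ with $\|f\|_Z\le1$. Apply Lemma~\ref{lem:normal} with $Q$ equal to the sum of the laws of $Z$ and $-Z$, for which $p=1$ and $b=0$. It gives $\|u_0\|\le1$, $\rho\le1$ and $\E e(Z)\le1$. Thus all three terms in
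\[
f(x)=e(x)+\ReLU(u_0^Tx)-\ReLU(-u_0^Tx)
\]
belong to $\mathcal K$, up to the displayed sign. Since $0\in\mathcal K$, inserting absolute values in the definition of $\mathfrak R$ at most doubles it. Symmetrization and contraction now give
\[
\E\sup_{\|f\|_Z\le1}\bigl|(P_N-P)\varphi(f(Z),\zeta)\bigr|\le24\,\mathfrak R\le96\sqrt{\Gamma/N}.
\]
Moreover, $|\varphi(f(Z),\zeta)|\le|f(Z)|\le2D$, and so $\E\varphi(f(Z),\zeta)^2\le2D\,\E|f(Z)|\le2D$. Apply Talagrand's inequality with $t=12\ln N$. As $\ln N/(\alpha N)\le1$, the two additional terms are at most $C\sqrt{\ln N/(\alpha N)}$. The proposition follows for a large enough $C_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:outer}}\label{sec:pf-outer}

\begin{proof}
By the triangle inequality, every $f\in\mathcal G_L(\delta)$ satisfies
\begin{equation}\label{eq:rms}
P_N|f(X)|\le\bigl(P_Nf(X)^2\bigr)^{1/2}\le\delta+M.
\end{equation}

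\paragraph{Part (a).} Let $\alpha=16C_0^2\ln^3N/N$, which is at most $1/d$ by hypothesis. Let $\omega$ and $Z$ be given by Lemma~\ref{lem:trunc}, and set $Z_i=\omega(X_i)X_i$ and $\Omega=\{x:\omega(x)x=x\}$. Then $\Omega$ is bounded and $\Prob(X\notin\Omega)\le\alpha d$. The seminorm $\|w\|'=\E|w^TZ|$ dominates the one in the statement. The outer norm is monotone in the seminorm, so it suffices to prove the bound for $\|\cdot\|'$.

As $\omega$ is even, $Z$ is symmetric, and $\E\,\ReLU(w^TZ)=\|w\|'/2$. Apply Proposition~\ref{prop:main} with $L=1$ and $\varphi(t,\zeta)=t$. For $f(x)=\ReLU(w^Tx)$ we have $\|f\|_Z=\|w\|'$. Hence, with probability at least $1-N^{-12}$,
\[
\tfrac14\|w\|'\le P_N\ReLU(w^TZ)\le\tfrac34\|w\|'\qquad\text{for all }w.
\]
On this event, Lemma~\ref{lem:normal}(b) applies to the empirical measure of the $Z_i$, with $p=1/4$ and $b=1/2$. For a network of any depth it gives $\Out(f)\le16P_N|f(Z)|$. By homogeneity $|f(Z_i)|\le|f(X_i)|$, and~\eqref{eq:rms} finishes the proof.

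\paragraph{Part (b).} For a unit vector $w$ we have $\Prob(|w^TX|>t)\le2e^{-t/\kappa}$. So there is $\tau$, depending only on $\kappa$ and $\mu$, such that $\chi(t)=\min\{\ReLU(t),\tau\}$ satisfies $\E\chi(w^TX)\ge3\mu/4$. By symmetrization and contraction,
\[
\E\sup_{\|w\|_2=1}(P-P_N)\chi(w^TX)\le2\sqrt{\E\|X\|_2^2/N}\le4\kappa\sqrt{d/N}\le\mu/8.
\]
By the bounded differences inequality, this supremum is at most $\mu/4$ with probability at least $1-e^{-c'N}$. In that case $P_N\ReLU(w^TX)\ge\mu\|w\|_2/2$ for all $w$.

For a fixed unit vector $w$, Markov's inequality gives $\Prob(P_N|w^TX|>2\kappa)\le(2/e^2)^N\le e^{-N}$. A union bound over a $1/2$-net of the sphere of size at most $5^d$ shows that $\|P_NX\|_2\le4\kappa$ with probability at least $1-5^de^{-N}$. For $N\ge C'd$, the two failure probabilities add up to at most $N^{-10}$. Now apply Lemma~\ref{lem:normal}(b) to the empirical measure of the $X_i$, with $p=\mu/2$ and $b=4\kappa$, and use~\eqref{eq:rms}.
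\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

\begin{proof}
Increasing $B$ to $B+M$ only changes the constant in~\eqref{eq:gap}, so we may assume $B,M>0$. We first prove that, with probability at least $1-N^{-10}$, the bound~\eqref{eq:gap} holds for every $f\in\F_L$ that satisfies at least one of the following conditions:
\begin{itemize}
\item[(i)] $X$ is symmetric and $P_Nf(X)^2\le B^2$;
\item[(ii)] $P_Nf(X)^2\le B^2$ and $P_Nf(-X)^2\le B^2$;
\item[(iii)] $\E f(X)^2\le B^2$ and $\E f(-X)^2\le B^2$.
\end{itemize}

Let $q=Ld\ln^3N/N$, and let $K$ be the integer with
\[
16C_0^2q\le2^{-K}<32C_0^2q.
\]
If $K\le0$, then $q$ is bounded below by an absolute constant, and~\eqref{eq:gap} holds because its left side is at most $4M^2$. So assume $K\ge1$. Note that $q\le1$ and $K\le\log_2N$.

\paragraph{Step 1: splitting the input space.} Let $U_0=\R^d\setminus\{0\}$. Given $U_k$, apply Lemma~\ref{lem:trunc} to the vector $X\ind\{X\in U_k\}$ with $\alpha_k=2^{-k-1}/d$. Call the resulting function $\omega_k$, and set
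\[
Z^{(k)}=\omega_k(X)X\ind\{X\in U_k\},\qquad U_{k+1}=\{x\in U_k:\omega_k(x)<1\}.
\]
The sets $U_k$ are deterministic and symmetric, and $\Prob(X\in U_k)\le2^{-k}$. The vector $Z^{(k)}$ is $\alpha_k$-regular, it equals $X$ when $X\in U_k\setminus U_{k+1}$, and it is symmetric if $X$ is. By homogeneity,
\begin{equation}\label{eq:dom}
|f(\pm Z^{(k)})|\le|f(\pm X)|\,\ind\{X\in U_k\}.
\end{equation}
For $0\le k<K$, Proposition~\ref{prop:main} applies to $Z^{(k)}$ with $\epsilon_k=C_0\sqrt{2^{k+1}q}\le1/4$.

\paragraph{Step 2: the good event.} Let $\bar t$ be $t$ clipped to $[-M,M]$, and let $\phi(t,y)=(y-\bar t)^2-y^2$. For $|y|\le M$, this function is $4M$-Lipschitz in $t$, vanishes at $t=0$, and is at most $4M^2$ in absolute value. Let $R_k=6B2^{-k/2}$. Consider the following statements, where $f$ ranges over $\F_L$:
\begin{align}
&|(P_N-P)Y^2|\le CM^2\sqrt{\ln N/N};\label{eq:e1}\\
&P_N\ind\{X\in U_k\}\le2^{1-k}&&(0\le k\le K);\label{eq:e2}\\
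&\bigl|(P_N-P)|f(Z^{(k)})|\bigr|\le\tfrac14\|f\|_{Z^{(k)}}\ \text{ for all }f&&(0\le k<K);\label{eq:e3}\\
&\sup_{\|f\|_{Z^{(k)}}\le R_k}\bigl|(P_N-P)\,\phi(f(X),Y)\ind\{X\in U_k\setminus U_{k+1}\}\bigr|\le4M\epsilon_kR_k&&(0\le k<K).\label{eq:e4}
\end{align}
Each of these $3K+2\le N^2$ statements fails with probability at most $N^{-12}$. For~\eqref{eq:e1} this is Hoeffding's inequality. For~\eqref{eq:e2} it is Chernoff's bound, since $N2^{-K}\ge36\ln N$. For~\eqref{eq:e3} and~\eqref{eq:e4} it is Proposition~\ref{prop:main}; in~\eqref{eq:e4} we take $\zeta=(X,Y)$ and use that $X=Z^{(k)}$ on $U_k\setminus U_{k+1}$. From now on, assume that all the statements hold.

\paragraph{Step 3: self-regularity on each piece.} We show that each of (i)--(iii) implies $\|f\|_{Z^{(k)}}\le R_k$ for all $k<K$.

In case (i), symmetry and~\eqref{eq:e3} give
\[
\|f\|_{Z^{(k)}}=2\,\E|f(Z^{(k)})|\le2P_N|f(Z^{(k)})|+\tfrac12\|f\|_{Z^{(k)}}.
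\]
In case (ii), apply~\eqref{eq:e3} to both $f$ and $x\mapsto f(-x)$. This gives
\[
\|f\|_{Z^{(k)}}\le P_N|f(Z^{(k)})|+P_N|f(-Z^{(k)})|+\tfrac12\|f\|_{Z^{(k)}}.
\]
By~\eqref{eq:dom},~\eqref{eq:e2} and the Cauchy--Schwarz inequality, each sample average in these two displays is at most $B\sqrt{2^{1-k}}$. So in both cases $\|f\|_{Z^{(k)}}\le4\sqrt2\,B2^{-k/2}\le R_k$. In case (iii),~\eqref{eq:dom} and the Cauchy--Schwarz inequality directly give $\|f\|_{Z^{(k)}}\le2B2^{-k/2}$.

\paragraph{Step 4: summing over the pieces.} Since $f(0)=0$, we have
\[
(Y-\bar f(X))^2=Y^2+\sum_{0\le k<K}\phi(f(X),Y)\ind\{X\in U_k\setminus U_{k+1}\}+\phi(f(X),Y)\ind\{X\in U_K\}.
\]
Note that $\epsilon_kR_k=6\sqrt2\,C_0B\sqrt q$ does not depend on $k$. By~\eqref{eq:e1},~\eqref{eq:e2},~\eqref{eq:e4} and Step~3,
\[
\bigl|\Risk(\bar f)-\Emp(\bar f)\bigr|\le CM^2\sqrt{\frac{\ln N}{N}}+CKMB\sqrt q+12M^22^{-K}\le CM(M+B)\sqrt q\,\ln N.
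\]
This is~\eqref{eq:gap}.

\paragraph{Parts (a) and (b).} By~\eqref{eq:rms}, part (a) is case (i) with $B=\delta+M$. Part (b) is case (ii), which an even $f\in\mathcal G_L(\delta)$ satisfies with $B=\delta+M$.

\paragraph{Part (c).} Define $\mathcal S_\ell$ with the Euclidean norm. We have $\E\exp(g(\pm X)/\kappa)\le2\ell+1$ for all $g\in\mathcal S_\ell$. This follows by induction from $e^{s\vee t}\le e^s+e^t$ and the convexity of the exponential.

By Theorem~\ref{thm:outer}(b), with probability at least $1-N^{-10}$, every $f\in\mathcal G_L(\delta)$ has $\Out(f)\le R:=C'(\delta+M)$. By Lemma~\ref{lem:normal}(a), $|f(x)|\le|u_0^Tx|+\rho g(x)$ for some $g\in\mathcal S_L$, where $\|u_0\|_2+\rho\le R$. Convexity gives $\E\exp(|f(\pm X)|/(\kappa R))\le2L+1\le3N$, and so
\[
\Prob\bigl(|f(\pm X)|>t\bigr)\le3Ne^{-t/(\kappa R)}.
\]
Integrating this tail bound shows that (iii) holds with $B=C\kappa R\ln N$. It also shows that, if $\tilde f$ denotes $f$ clipped at the level $M'=M+5\kappa R\ln N$, then
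\[
\E\bigl(f(X)-\tilde f(X)\bigr)^2\le6(\kappa R)^2N^{-4}\le(\kappa R/N)^2.
\]
Apply~\eqref{eq:gap} with $M'$ in place of $M$. Outside a further event of probability $N^{-10}$,
\[
\Risk(\tilde f)\le\Emp(\tilde f)+CM'(M'+B)\Delta\le\Emp(f)+C'(M+\delta)^2\Delta\ln^2N.
\]
Finally, $\Risk(f)^{1/2}\le\Risk(\tilde f)^{1/2}+\kappa R/N$ and $\Risk(\tilde f)\le4M'^2$. Hence $\Risk(f)-\Risk(\tilde f)\le C'(M+\delta)^2\ln N/N$, which is absorbed in the previous bound.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sparse}}\label{sec:pf-sparse}

\begin{proof}
We may assume that all $x_i$ are non-zero. Apply Lemma~\ref{lem:trunc} to $X=x_I$, where $I$ is uniform on $[n]$, with $\alpha=1/(2nd)$. Then $\Prob(Z\ne X)<1/n$, so $Z=X$. Let $V$ and $T$ be the associated subspace and map. Put $m=\dim V$, $r_i=\|Tx_i\|_2$ and $r=\sum_ir_i=\alpha mn$.

Let $Z'$ equal $x_i/r_i$ with probability $r_i/r$. This vector is $(1/m)$-regular, and $\E|f(\pm Z')|=r^{-1}\sum_i|f(\pm x_i)|$. Apply Proposition~\ref{prop:main} to $Z'$ with $\varphi(t,\zeta)=|t|$ and $N=\lceil CLd\,\epsilon^{-2}\ln^3(Ld/\epsilon)\rceil$. For large $C$, the relative error in its conclusion is at most $\epsilon$. Fix a sample on which the conclusion holds, and let $N_i$ be the number of times the index $i$ was drawn. The weights $s_i=rN_i/(Nr_i)$ have the required properties.
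\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

\begin{proof}
Both parts use the networks in~\eqref{eq:max}.

\paragraph{Part (a).} Let $k=\lfloor\log_2(L+1)\rfloor\le d/2$, and write $x=(x',x'')\in\R^k\times\R^{d-k}$. For $s\in\{\pm1\}^k$, define
\[
I_s=\Bigl\{i:s_jX'_{ij}\ge\frac1{2k}\text{ for all }j\in[k]\Bigr\},\qquad n_s=|I_s|,\qquad S_s=\sum_{i\in I_s}Y_iX_i''.
\]
The sets $I_s$ are disjoint. By symmetry and a union bound over $j$, $\Prob(i\in I_s)\ge2^{-k-1}$. Since $N\ge CLd$, we have $n_s\ge N2^{-k-2}\ge d$ with probability at least $1/2$. Let $v_s=S_s/\|S_s\|_2$ if $n_s\ge d$, and $v_s=0$ otherwise.

Condition on all $X_i'$ and $Y_i$. Then $S_s$ is a centered Gaussian vector with covariance $n_sI$. Suppose that $n_s\ge d$. If $i\notin I_s$, then $v_s^TX_i''$ is standard Gaussian. If $i\in I_s$, then $Y_iX_i''-S_s/n_s$ is a centered Gaussian vector with covariance at most $I$, independent of $S_s$. So $Y_iv_s^TX_i''$ is the sum of $\|S_s\|_2/n_s$ and a centered Gaussian variable of variance at most $1$. Gaussian concentration of $\|S_s\|_2$ now shows that $W_i=\max_s|v_s^TX_i''|$ satisfies
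\[
\Prob(W_i>1+2t)\le3\cdot2^ke^{-t^2/2}\le3Ne^{-t^2/2}.
\]
Hence, for $\tau=C\sqrt{\ln N}$, the event $\mathcal E$ that $W_i\le\tau$ and $\|X_i'\|_\infty\le\tau$ for all $i$ has probability at least $1-N^{-20}$.

Let $\gamma=1/(2k^2\tau)$ and
\[
g(x)=\max_{s\in\{\pm1\}^k}\Bigl(\frac{s^Tx'}{k}+\gamma\,v_s^Tx''\Bigr).
\]
By~\eqref{eq:max}, $g\in\F_L$. Define $\tilde g_i=\|X_i'\|_1/k+\gamma v_s^TX_i''$ if $i\in I_s$, and $\tilde g_i=g(X_i)$ if $i$ lies in no $I_s$. For $i\in I_s$, the value $s^TX_i'/k$ exceeds the corresponding value for any other sign vector by at least $1/k^2=2\gamma\tau$. So on $\mathcal E$ we have $g(X_i)=\tilde g_i$ and $|g(X_i)|\le2\tau$ for all $i$.

The sets $I_s$ do not depend on the labels, and $g$ does not depend on $Y_i$ when $i$ lies in no $I_s$. Therefore
\[
\E\sum_iY_i\tilde g_i=\gamma\sum_s\E\bigl[\|S_s\|_2\ind\{n_s\ge d\}\bigr]\ge c\gamma\,2^k\sqrt{N2^{-k}d}\ge c\gamma\sqrt{NLd}.
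\]
As $\E\tilde g_i^2\le C\ln N$, the complement of $\mathcal E$ contributes at most $CN^{-9}\sqrt{\ln N}$ to the left side, by the Cauchy--Schwarz inequality. This is negligible since $N\ge C$. With $f=g/(4\tau)$ and $k\le\log_2N$, we obtain
\begin{equation}\label{eq:corr}
\E\bigl[\ind_{\mathcal E}\,P_NYf(X)\bigr]\ge\frac{c}{\ln^3N}\sqrt{\frac{Ld}{N}}.
\end{equation}

On $\mathcal E$ we have $|2f(X_i)|\le1$ for all $i$. So $f$ and $2f$ belong to $\mathcal G_L(2)$, and neither is clipped on the training inputs. Let $\operatorname{gap}(f)=\Risk(\bar f)-\Emp(\bar f)$. Since $\Risk(\bar f)=1+P\bar f^2$ and $|\overline{2f}|\le2|\bar f|$,
\[
4\operatorname{gap}(f)-\operatorname{gap}(2f)=4P\bar f^2-P\bigl(\overline{2f}\bigr)^2+4P_NYf(X)\ge4P_NYf(X).
\]
Thus one of the two gaps is at least $\frac45P_NYf(X)$ in absolute value. Together with~\eqref{eq:corr}, this proves (a).

\paragraph{Part (b).} Split $[N]$ into at most $L$ non-empty groups $I_s$, each of size at most $n=\lceil N/L\rceil$. Let $v_s$ be the solution of least Euclidean norm to the equations $v^TX_i=Y_i$, $i\in I_s$. If $n\le d/16$, the Gaussian matrix of this system has smallest singular value at least $\sqrt d/2$, except with probability $e^{-d/32}$~\cite[Theorem~II.13]{ds}. In that case $\|v_s\|_2^2\le16n/d\le16c/\ln N$.

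For $i\notin I_s$, the vector $X_i$ is independent of $v_s$. Given such a $v_s$, the probability that $v_s^TX_i>1$ is therefore at most $N^{-1/(32c)}$. The hypothesis also gives $d\ge\ln N/c$, so $e^{-d/32}\le N^{-1/(32c)}$. For small $c$, a union bound shows that with probability at least $1-N^{-10}$, we have $v_s^TX_i\le1\le Y_i$ for all $s$ and all $i\notin I_s$. On this event $f(x)=\max_sv_s^Tx$ fits every label exactly. Since $Y$ is independent of $X$, every predictor has generalization error at least $\operatorname{Var}(Y)=1/4$.
\end{proof}

\end{document}
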